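\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage{fullpage,mathptmx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTf}{\mathrm{OPT}_f}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb E}

\title{On the convergence of computational methods\\ for online bin packing with finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to prove lower bounds for online bin packing is to restrict the adversary to a few batches of identical items, with sizes on a finite grid, and to solve a linear program. We bound how much can be gained by adding batches or refining the grid. Let $v_g$ be the optimal asymptotic competitive ratio when all sizes are multiples of $1/g$, and let $v^*=\sup_g v_g$. We prove that $v^*$ is a computable real number: a program with $k$ batches on an explicit grid comes within $O(k^{-1/3}\sqrt{\log k})$ of it. A solution of one such program yields a deterministic algorithm of ratio at most $v^*+\varepsilon$ on every grid, with an additive term polynomial in $1/\varepsilon$ and logarithmic in $g$. For arbitrary real sizes, $v^*$ is also the limit of the optimal ratio with a large constant buffer, with a large constant number of deliveries, and with vanishing resource augmentation. We do not settle the case of real sizes without any such relaxation.
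\end{abstract}

\section{Online bin packing and computational methods}

In online bin packing, items with sizes in $(0,1]$ arrive one at a time. Each must be put for good into a bin of capacity 1 before the next one is seen, and the aim is to use few bins. Write $A(I)$ for the number of bins that an algorithm $A$ uses on the sequence $I$, and $\OPT(I)$ for the offline optimum. The \textit{asymptotic competitive ratio} of $A$ is
$$r(A)=\lim_{N\to\infty}\ \sup\{A(I)/\OPT(I) : \OPT(I)\ge N\}.$$

An input has \textit{granularity} $g$ if all its sizes are multiples of $1/g$. Equivalently, sizes are integers and bins have capacity $g$. Let $v_g$ be the infimum of $r(A)$ over deterministic online algorithms when inputs have granularity $g$, and let $v_{\mathbb R}$ be the same infimum for arbitrary real sizes. This paper is about the optimal ratio with \textit{finite precision},
$$v^*=\sup_{g\ge 1} v_g\ \le\ v_{\mathbb R}.$$
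Neither $v^*$ nor $v_{\mathbb R}$ is known, and Table~\ref{tab:bounds} lists the main bounds. The lower bound 1.54278 uses sizes whose precision grows with the number of items, so its proof does not apply to $v^*$. A recent preprint \cite{Martin} reports the slightly better upper bound 1.57822, together with large computer searches that did not improve the lower bound.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\hline
Bound & Valid for & Reference\\
\hline
$\ge 3/2$ & $v^*$ and $v_{\mathbb R}$ & \cite{Yao}\\
$\ge 1.5401$ & $v^*$ and $v_{\mathbb R}$ & \cite{Vliet}\\
$\ge 248/161\approx 1.54037$ & $v^*$ and $v_{\mathbb R}$ & \cite{BBG}\\
$\ge 1.54278$ & $v_{\mathbb R}$ & \cite{BBDELlow}\\
$\le 1.57829$ & $v^*$ and $v_{\mathbb R}$ & \cite{BBDELup}\\
\hline
\end{tabular}
\caption{Bounds on the optimal asymptotic competitive ratio of online bin packing.}
\label{tab:bounds}
\end{table}

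The first three lower bounds share a pattern. The adversary sends a few large batches of identical items and may stop after any of them. As van Vliet \cite{Vliet} showed, the best answer to such an adversary is given by a linear program. More batches and more sizes may give a better bound, at the price of a larger program. When a search finds no improvement, one would like to know whether the bound is nearly optimal or the program is merely too small.

Lhomme, Catusse and Brauner \cite{LCB} answered this question for online bin stretching with a fixed number of bins. They turn an optimal strategy of a finite lower bound game into a true online algorithm of almost the same performance, so that one finite computation bounds the optimum from both sides. They also studied linear programs for randomized algorithms \cite{LCBrand}. We follow their plan for bin packing, where two obstacles appear.
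\begin{itemize}
\item Their proof absorbs rounding errors by stretching the bins slightly. Here the capacity is strict, and an arbitrarily small change of the sizes can double the optimum. A very fine grid might therefore allow much stronger adversaries than a coarse one.
\item The number of bins is unbounded and unknown to the algorithm. The number of distinct sizes is also unbounded as $g$ grows.
\end{itemize}

We show that a finite computation nevertheless determines $v^*$ to any prescribed accuracy, and we bound the number of batches and the granularity that it needs (Theorem~\ref{thm:lower}). The same computation produces one deterministic algorithm whose ratio is at most $v^*+\varepsilon$ for all granularities (Theorem~\ref{thm:upper}). Three natural relaxations of the problem with real sizes also lead to the constant $v^*$ (Theorem~\ref{thm:models}). We fall short of the unrelaxed problem with real sizes: we prove neither that $v_{\mathbb R}=v^*$ nor that $v_{\mathbb R}$ is computable.

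Schemes that approximate an optimal competitive ratio were introduced for scheduling by G\"unther, Maurer, Megow and Wiese \cite{GMMW}, and were extended to jobs arriving in a list in \cite{MW,CYZsched}. They treat each number of machines separately. The closest earlier result that we know is the asymptotic competitive scheme of Chen, Ye and Zhang \cite{CYZ} for online bin packing with integer sizes. We are not aware of an earlier explicit rate for $v^*-v_g$, or for the number of batches that the adversary needs.

Several of our tools are classical. Comparing inputs by their numbers of items above each threshold goes back to linear grouping \cite{FL}. Sampling was used to estimate the offline optimum in \cite{BBS}. Lemma~\ref{lem:grid} adapts the test points of Ferrante and Rackoff \cite{FR}, and the subdivision in Lemma~\ref{lem:batches} resembles the quantile summary of \cite{SBAS}. Lower bounds of the above type were extended to randomized algorithms by Chandra \cite{Chandra}.

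\subsection{Computational method for lower bounds}\label{sec:lower}

For a size $x$, let $n(x)=\lfloor 1/x\rfloor$. A \textit{batch} $(x,w)$ consists of $w\,n(x)$ items of size $x$, and this number need not be an integer. The \textit{weight} $w>0$ is thus the number of bins that the batch needs on its own.

Let $J=((x_1,w_1),\dots,(x_t,w_t))$ be a list of batches. A \textit{pattern} is a nonzero vector $a$ of $t$ nonnegative integers whose \textit{load} $\sum_i a_ix_i$ is at most 1. A \textit{fractional packing} of $J$ gives each pattern a value $P(a)\ge0$ so that
\begin{equation}\label{eq:cover}
\sum_a a_iP(a)=w_i\,n(x_i)\qquad(1\le i\le t).
\end{equation}
Its cost is $|P|=\sum_aP(a)$, and $\OPTf(J)$ is the least possible cost. When a batch is appended to $J$, a fractional packing $P'$ of the new list \textit{extends} $P$ if
\begin{equation}\label{eq:extend}
P(a)=\sum_{b\ge0}P'(a\oplus b)\qquad\text{for every pattern $a$ of $J$},
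\end{equation}
where $\oplus$ denotes concatenation and $P'$ is zero on vectors that are not patterns. A \textit{fractional strategy} maintains a fractional packing online, extending it at each batch.

The \textit{lower bound game} has two integer parameters $q$ and $g$. Put
$$k=q^3,\qquad \lambda=1+q^{-2}.$$
In round $t=1,\dots,k$, the adversary chooses $x_t\in\{\frac1g,\frac2g,\dots,1\}$ and sends the batch $(x_t,\lambda^t)$. The algorithm then extends its fractional packing. The adversary may stop after any round, and the score is $|P|/\OPTf(J)$ at that moment.

The value $\ell_{q,g}$ of this game is the optimum of a finite linear program with rational data. The variables are a number $r$ and one packing $P_J$ for each list $J$ that the adversary can send. One minimizes $r$ subject to (\ref{eq:cover}), (\ref{eq:extend}) and $|P_J|\le r\,\OPTf(J)$. The numbers $\OPTf(J)$ are computed beforehand, also by linear programming.

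\subsection{Computational method for upper bounds}\label{sec:upper}

The upper bound method solves the same program and uses an optimal solution as a table. The resulting algorithm $A_{q,g}$ accepts any sequence of real sizes and has four layers, which are specified in the proof of Theorem~\ref{thm:upper}.
\begin{itemize}
\item Tiny items are collected in containers and the other sizes are rounded up. Space is reserved for many items of one rounded size at a time, which turns the input into a list of batches.
\item This list is cut into blocks of geometrically increasing weight. One random size represents each block, and every window of $k$ consecutive blocks is played as one lower bound game.
\item Within a game, the sizes are replaced online by sizes of granularity $g$ that allow exactly the same patterns, so that the table can be consulted.
\item The answers are averaged over all windows and all random choices. The average is a deterministic fractional packing, and it is rounded online.
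\end{itemize}

\section{Convergence}

For $q\ge256$, define
$$\varepsilon_q=\frac{90\sqrt{\log_2q}}{q},\qquad g_q=(2q^2)^{2^{q^3+1}}.$$
An item is \textit{tiny} if its size is less than $q^{-2}$. For an input $I$, let $\gamma$ be the least difference between two distinct sizes that are not tiny, with $\gamma=1$ if there is no such pair. The precision of $I$ is measured by
$$L(I)=1+\lceil\log_2(1/\gamma)\rceil.$$
An input of granularity $h$ has $L(I)\le1+\lceil\log_2h\rceil$.

\begin{theorem}\label{thm:upper}
Let $q\ge256$ and $g\ge g_q$. The method of Section~\ref{sec:upper} gives a deterministic online algorithm $A_{q,g}$ such that, for every finite sequence $I$ of sizes in $(0,1]$,
$$A_{q,g}(I)\le(\ell_{q,g}+\varepsilon_q)\,\OPT(I)+7q^8L(I).$$
The algorithm is not told the length, the optimum or the precision of $I$.
\end{theorem}

\textit{Idea of the proof}: The offline optimum is discontinuous in the sizes, but it is stable under sampling. A few random items, suitably weighted, have almost the same fractional optimum as the whole input, however many distinct sizes there are. A short sequence, in turn, can satisfy only boundedly many systems of packing inequalities, and it can be reproduced online on a bounded grid. So the table can be applied to a sample of any input.

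A single sample ignores almost all items, but on average each item is represented exactly once. The average of the packings of the samples is therefore a fractional packing of the input. Overlapping windows remove the need to know when the input ends. The precision of the input matters only when items are gathered into batches.

\medskip
\textbf{Definitions and notations:}
\begin{itemize}
\item $\vol(J)$ is the total size of the items of $J$, and $W(J)$ is the total weight of its batches. Since $x\,n(x)>1/2$,
\begin{equation}\label{eq:weights}
\vol(J)\le\OPTf(J)\le W(J)\le2\,\vol(J).
\end{equation}
Packing every batch separately shows that $\ell_{q,g}\le2$.
\item $\OPTf$ depends only on the number of items of each size. It is monotone, subadditive and positively homogeneous in these numbers, and it is at most $\OPT$ when they are integers.
\item We use the following \textit{domination principle}. Suppose that, for every $\theta\ge0$, the number of items larger than $\theta$ in $J'$ exceeds that in $J$ by at most $e$. Delete the $e$ largest items of $J'$, or all of them if there are fewer. The rest can be matched, in decreasing order, to items of $J$ that are at least as large, and can take their places in any fractional packing of $J$. For non-integral counts, the matching is fractional and the patterns are split proportionally.
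\end{itemize}

\begin{proof}
We establish four lemmas and then combine them. The first one frees the lower bound game from its grid.

\begin{lemma}\label{lem:grid}
Let $Q$ and $k$ be positive integers and let $g\ge(2Q)^{2^{k+1}}$. Given real sizes $x_1,\dots,x_k\in[1/Q,1]$ online, one can choose $z_1,\dots,z_k\in\{\frac1g,\dots,1\}$ online so that $(x_1,\dots,x_t)$ and $(z_1,\dots,z_t)$ have the same patterns for every $t$.
\end{lemma}

\begin{proof}
Let $B_t=\frac12(2Q)^{2^{k-t}}$, so that $B_k=Q$ and $B_{t-1}=2B_t^2$. We first choose rationals $y_t$ with the following invariant, which is trivial for $t=0$: every affine form whose coefficients, including the constant, are integers in $[-B_t,B_t]$ has the same sign ($-$, $0$ or $+$) at $(x_1,\dots,x_t)$ and at $(y_1,\dots,y_t)$.

At step $t$, call $\phi/c$ a \textit{mark} if $\phi$ is an affine form in the first $t-1$ variables with integer coefficients in $[-B_t,B_t]$, and $c\in\{1,\dots,B_t\}$. Two marks are compared by the sign of $c'\phi-c\phi'$, whose coefficients are bounded by $B_{t-1}$. Hence the marks have the same order, with the same ties, at $x$ and at $y$. They include 0 and 1.

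If $x_t$ equals the value of a mark at $x$, let $y_t$ be the value of that mark at $y$. Otherwise $x_t$ lies strictly between two consecutive values, and we let $y_t$ be the midpoint of the corresponding values at $y$. The sign of a form that involves the $t$-th variable is determined by the position of this variable relative to one mark. The other forms are covered by the previous step. So the invariant is preserved.

Step $t$ multiplies a common denominator of the $y_i$ by at most $2B_t^2=B_{t-1}$. At all times, the $y_i$ therefore have a common denominator
$$D\le B_0B_1\cdots B_{k-1}\le(2Q)^{2^{k+1}-2},$$
and $g\ge Q(D+1)$. The invariant gives $y_i\in[1/Q,1]$. A vector with an entry larger than $Q$ is then a pattern neither for $x$ nor for $y$, and the invariant applies to all other vectors. Thus $x$ and $y$ have the same patterns.

Finally put $z_t=\lfloor gy_t\rfloor/g$, so that $0<(1-Q/g)y_t<z_t\le y_t$. Every pattern for $y$ is a pattern for $z$. If instead $\sum_ia_iy_i>1$, then
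$$\sum_ia_iz_i>\Big(1-\frac Qg\Big)\Big(1+\frac1D\Big)\ge1.\qedhere$$
\end{proof}

Equality of the patterns implies $n(x_t)=n(z_t)$. The lists with batches $(x_t,\lambda^t)$ and $(z_t,\lambda^t)$ therefore have the same fractional packings, and the same optimum. Taking $Q=q^2$, we obtain a strategy with score at most $\ell_{q,g}$ in the lower bound game where the adversary may choose \textit{any} sizes in $[q^{-2},1]$. The next lemma removes the restrictions on the number of batches and on their weights.

\begin{lemma}\label{lem:sample}
Suppose that a strategy has score at most $\ell\le2$ in the lower bound game with parameter $q$ and arbitrary sizes in $[1/Q,1]$. Then there is a deterministic fractional strategy that, on every finite list $J$ of batches with sizes in $[1/Q,1]$, has cost at most
$$\ell\,\OPTf(J)+\frac{27\sqrt{1+\log_2Q}}{q}\,(1+W(J)).$$
\end{lemma}

\begin{proof}
\textit{Construction.} Lay the batches $(x_i,w_i)$ along a half-line, batch $i$ occupying
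$$H_i=(1+w_1+\dots+w_{i-1},\ 1+w_1+\dots+w_i].$$
For $t\ge0$, the block $T_t=(\lambda^t,\lambda^{t+1}]$ has length $d_t=\lambda^t/q^2$. Draw independent uniform points $U_t\in T_t$. When batch $i$ arrives, each $t$ with $U_t\in H_i$ produces a batch $(x_i,d_t)$, called \textit{sample} $t$. Samples are produced in increasing order of $t$.

For each integer $j>-k$, run a copy of the given strategy on the samples $t\ge0$ with $j\le t<j+k$. These are at most $k$ batches whose weights form a geometric progression of ratio $\lambda$, so the strategy applies after scaling. Each sample is handled by exactly $k$ copies. View the packing $P_j$ of copy $j$ as a function on the patterns of $J$, by adding up the coordinates of samples that come from the same batch. Define
$$P=\frac1k\,\E\Big[\sum_jP_j\Big].$$
This is a finite average. It involves finitely many blocks, and depends only on which of the intervals $H_i$ received so far, if any, contains each $U_t$. In particular, $P$ is determined online.

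The number of items of batch $i$ packed by $P$ is
\begin{equation}\label{eq:unbiased}
\sum_t\Pr(U_t\in H_i)\,d_t\,n(x_i)=\sum_t|T_t\cap H_i|\,n(x_i)=w_i\,n(x_i),
\end{equation}
which is (\ref{eq:cover}). For every choice of the $U_t$, each $P_j$ satisfies the linear equations (\ref{eq:extend}) when a batch arrives. Hence $P$ satisfies them too, and we have defined a fractional strategy.

\textit{Cost of the copies.} Let $J$ be nonempty, let $X=1+W(J)$, and let $\tau$ be such that $X\in T_\tau$. Then $\lambda^\tau<X$ and $\lambda^{\tau+1}\le2X$. Let $\hat J$ be the list of all samples produced so far.

Copies with $j>\tau$ have received nothing. Each of the $k$ copies with $\tau-k<j\le\tau$ has received a sublist of $\hat J$, and costs at most $\ell\,\OPTf(\hat J)$. A copy with $j\le\tau-k$ has received total weight less than $\lambda^{j+k}$, and costs at most $2\lambda^{j+k}$ by (\ref{eq:weights}). These last costs sum to at most $2q^2\lambda^{\tau+1}\le4q^2X$. As $k=q^3$,
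\begin{equation}\label{eq:copies}
|P|\le\ell\,\E[\OPTf(\hat J)]+\frac{4X}{q}.
\end{equation}

\textit{Optimum of the sample.} Divide the sizes into the $C=1+\lfloor\log_2Q\rfloor$ classes $(2^{-c-1},2^{-c}]$, for $0\le c<C$. Fix a class $c$. For $t\le\tau$, let $p_{t,c}$ be the probability that sample $t$ has been produced and lies in class $c$. In this event, let $s_t$ be its size and let $M_t=d_t\,n(s_t)\le2^{c+1}d_t$ be its number of items. Otherwise put $s_t=M_t=0$.

The number of items of $\hat J$ that are in class $c$ and larger than $\theta$ is
$$N_c(\theta)=\sum_{t\le\tau}M_t\,\mathbf 1[s_t>\theta].$$
By (\ref{eq:unbiased}), its expectation is the corresponding number for $J$. Put $e_c=\sup_{\theta\ge0}|N_c(\theta)-\E N_c(\theta)|$. The pairs $(s_t,M_t)$ are independent. Comparing $N_c$ with an independent copy, and exchanging the two $t$-th terms according to independent uniform signs $\sigma_t$, gives the usual symmetrization inequality
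$$\E[e_c]\le2\,\E\Big[\sup_{\theta\ge0}\Big|\sum_{t\le\tau}\sigma_tM_t\,\mathbf 1[s_t>\theta]\Big|\Big].$$
Condition on the samples and sort them by decreasing size. The sums on the right are then partial sums of independent centred variables. By Doob's $L^2$ maximal inequality, their expected largest absolute value is at most $2(\sum_tM_t^2)^{1/2}$. Jensen's inequality now gives
$$\E[e_c]\le4\cdot2^{c+1}\Big(\sum_{t\le\tau}d_t^2\,p_{t,c}\Big)^{1/2}.$$

Apply the domination principle within each class. The items deleted from class $c$ can be packed at cost at most $2^{-c}e_c$, so $\OPTf(\hat J)\le\OPTf(J)+\sum_c2^{-c}e_c$. We have $\sum_cp_{t,c}\le1$ and $\sum_{t\le\tau}d_t^2\le d_\tau\lambda^{\tau+1}\le2X^2/q^2$. By the Cauchy--Schwarz inequality,
$$\E[\OPTf(\hat J)]\le\OPTf(J)+8\sqrt C\Big(\sum_{t\le\tau}d_t^2\Big)^{1/2}\le\OPTf(J)+\frac{8\sqrt{2C}\,X}{q}.$$
Substituting in (\ref{eq:copies}) proves the lemma, since $16\sqrt{2C}+4\le27\sqrt C$.
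\end{proof}

We next return to actual bins. The loss per batch must not depend on the number of patterns in use, because this number is unbounded.

\begin{lemma}\label{lem:round}
Let $Q$ be a positive integer. Suppose that all sizes are at least $1/Q$ and that every batch has an integral number of items. Any fractional strategy can be converted into a deterministic online algorithm that packs batch after batch, and that has opened at most $|P|+(Q+2)t$ bins after $t$ batches, where $P$ is the current fractional packing.
\end{lemma}

\begin{proof}
Let $F(\theta)$ be the total value that $P$ gives to patterns of load at most $\theta$. We maintain the following invariant: for every $\theta\ge0$, at least $F(\theta)$ of the opened bins have load at most $\theta$. Opened bins may be empty.

Let a batch of size $x$ arrive, let $P'$ be the new fractional packing, and let $f=|P'|-|P|$. For $b=0,\dots,Q$, let $F_b(\theta)$ be the sum of $P'(a\oplus b)$ over the vectors $a$ of load at most $\theta$, including $a=0$. By (\ref{eq:extend}),
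$$\sum_{b=0}^QF_b(\theta)=F(\theta)+f\qquad(\theta\ge0).$$
For each $b$, create \textit{requests} of type $b$, each with a nonnegative threshold, so that exactly $\lceil F_b(\theta)\rceil$ of them have threshold at most $\theta$, for every $\theta$. Each threshold $\theta$ of type $b$ is a jump point of $F_b$, and hence satisfies $\theta+bx\le1$.

Open $\lceil f\rceil+Q+1\le f+Q+2$ empty bins. For every $\theta\ge0$, there are now at least as many bins of load at most $\theta$ as requests of threshold at most $\theta$. Sorting both lists, we can assign the requests to distinct bins whose loads do not exceed the thresholds. A bin with a request of type $b$ has room for $b$ new items. This provides $\sum_bb\lceil F_b(1)\rceil$ places, which is enough for the batch by (\ref{eq:cover}). Put the items in these places.

Afterwards, the number of bins of load at most $\theta$ is at least $\sum_bF_b(\theta-bx)$, where $F_b$ vanishes on negative arguments. This sum is the value that $P'$ gives to patterns of load at most $\theta$, so the invariant holds again. Adding the numbers of opened bins over all batches gives the bound.
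\end{proof}

It remains to turn single items into batches large enough to pay for this loss. We call the items of a batch \textit{slots}. A slot is packed when its batch is ordered, and it may be filled later.

\begin{lemma}\label{lem:batches}
Let $q\ge256$. A deterministic online procedure orders a list $J$ of batches, each made of $q^5$ slots of one size in $[q^{-2},1]$, and puts each item of $I$ on arrival into a slot already ordered. No slot is overfilled, and
\begin{equation}\label{eq:batches}
\OPTf(J)\le(1+6/q)\,\OPT(I)+2q^8L(I).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Containers.} A tiny item goes into the current container, of capacity $1/q$. If there is none or the item does not fit, we first start a new container, which is treated as an item of size $1/q$. Let $I'$ be the sequence of containers and of items that are not tiny.

Every container but the last holds more than $1/q-1/q^2$, so $\vol(I')\le\vol(I)/(1-1/q)+1/q$. Remove the tiny items from an optimal packing of $I$ and insert the containers by First Fit. If this opens a new bin, then all bins but the last have load above $1-1/q$. Consequently
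\begin{equation}\label{eq:containers}
\OPT(I')\le\max\Big\{\OPT(I),\ \frac{\vol(I')}{1-1/q}+1\Big\}\le(1+3/q)\,\OPT(I)+2.
\end{equation}
The number of items of $I'$ satisfies $|I'|\le q^2\,\OPT(I')$.

\textit{Rounding.} Maintain a finite set $Z$, initially $\{0,1/q,1\}$. A \textit{gap} is an open interval between consecutive points of $Z$. An item $x$ of $I'$ is rounded up to the least $z\in Z$ with $z\ge x$. It takes a free slot of size $z$, a new batch of such slots being ordered first if none is free. If $x\notin Z$, the item is then charged to the gap that contains it. When a gap receives its $q^8$-th charge, both its midpoint and the size just charged are added to $Z$. The new gaps start with no charge.

The set $Z$ has at most $2+2|I'|/q^8$ positive points, and each has fewer than $q^5$ free slots. So at most $2q^5+2\,\OPT(I')/q$ slots are free at the end.

Fix $\theta$. An item of size at most $\theta$ in a slot larger than $\theta$ was charged to a gap containing $\theta$. The successive gaps containing $\theta$ are nested, and each is at most half as long as the previous one. The $L(I)$-th of them, if it exists, has length at most $\gamma$. It therefore contains at most one size occurring in $I'$ (recall that $1/q\in Z$). If this gap is split, that size enters $Z$, and no later gap containing $\theta$ is ever charged. Thus at most $q^8L(I)$ items are rounded from at most $\theta$ to more than $\theta$.

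Apply the domination principle to the used slots, and pay at most one bin for each deleted or free slot. This gives
$$\OPTf(J)\le(1+2/q)\,\OPT(I')+q^8L(I)+2q^5,$$
and (\ref{eq:batches}) follows from (\ref{eq:containers}).
\end{proof}

We can now define $A_{q,g}$. It orders batches by Lemma~\ref{lem:batches}, packs them fractionally by Lemmas~\ref{lem:grid} and~\ref{lem:sample} with $Q=q^2$, and places the slots in bins by Lemma~\ref{lem:round}. Each batch has volume at least $q^3$, so there are at most $\OPTf(J)/q^3$ batches. The loss in Lemma~\ref{lem:round} is therefore at most $2\,\OPTf(J)/q$. Put $\kappa=\sqrt{1+2\log_2q}$. Since $W(J)\le2\,\OPTf(J)$, the number of bins is at most
\begin{equation}\label{eq:total}
\Big(\ell_{q,g}+\frac{56\kappa}{q}\Big)\OPTf(J)+\frac{27\kappa}{q}.
\end{equation}
For $q\ge256$ we have $56\kappa\le q$, so the coefficient of $\OPTf(J)$ is at most 3. By (\ref{eq:batches}),
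$$A_{q,g}(I)\le\Big(\ell_{q,g}+\frac{56\kappa+18}{q}\Big)\OPT(I)+6q^8L(I)+1.$$
Finally, $56\kappa+18\le90\sqrt{\log_2q}$ for $q\ge256$. This proves Theorem~\ref{thm:upper}.
\end{proof}

On inputs of a fixed granularity $h$, the term $L(I)$ is bounded, however much larger $h$ is than $g$. Hence one program gives an upper bound for all granularities.

\begin{corollary}\label{cor:upper}
If $q\ge256$ and $g\ge g_q$, then $v^*\le\ell_{q,g}+\varepsilon_q$.
\end{corollary}

The precision may even grow with the input. If all sizes are fractions with denominators at most $2^s$, then $\gamma\ge2^{-2s}$. For fixed $q$, the additive term is therefore $o(\OPT(I))$ as long as $s=o(\OPT(I))$. We now turn to the lower bound method.

\begin{theorem}\label{thm:lower}
If $q\ge256$ and $g\ge g_q$, then
$$\ell_{q,g}\le v_g\le v^*\le\ell_{q,g}+\varepsilon_q.$$
Consequently $v^*$ is a computable real number, and $v_g$ tends to $v^*$ with
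$$v^*-v_g=O\Big((\log\log g)^{-1/3}\sqrt{\log\log\log g}\Big).$$
\end{theorem}

\begin{proof}
Only the first inequality is left to prove, and it holds for all $q$ and $g$. The argument is the standard one. For later use, we give it for an algorithm $A$ with additional powers. It may be randomized, its cost being its expected number of bins on a fixed input. It may see each batch entirely before packing it. It may also keep up to $b$ items unpacked until the input ends, where $b$ is a constant. We may assume that $r(A)$ is finite.

For a list $J$ of the lower bound game and an integer $N$, let $I_N(J)$ be the input obtained by replacing batch $t$ with $\lfloor N\lambda^tn(x_t)\rfloor$ items of size $x_t$. Run $A$ on this input, without signalling its end. Disregard every item that is still unpacked at the end of its own batch. Let $P^N_J(a)$ be $1/N$ times the expected number of bins whose remaining items form the pattern $a$.

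Since $A$ does not know the later batches, these numbers satisfy (\ref{eq:extend}) exactly. They satisfy (\ref{eq:cover}) up to an error of $(b+1)/N$, and $|P^N_J|\le\E[A(I_N(J))]/N$. Moreover $\OPT(I_N(J))/N\to\OPTf(J)$, because there are finitely many patterns and the number of bins of each pattern can be rounded up. The finitely many numbers $P^N_J(a)$ are bounded, so they converge along a subsequence of $N$. The limit is a feasible solution of the linear program with $r=r(A)$. Hence $\ell_{q,g}\le r(A)$.

To approximate $v^*$ within a given $\varepsilon$, choose $q\ge256$ with $\varepsilon_q\le\varepsilon$ and compute the rational number $\ell_{q,g_q}$. For the rate, note that $\log_2\log_2g_q=q^3+O(\log\log q)$, and take the largest $q$ with $g_q\le g$.
\end{proof}

The constant $v^*$ also governs inputs with arbitrary real sizes, once the rules are slightly relaxed. Consider the optimal deterministic asymptotic ratios in the following three models. In all of them, sizes are arbitrary reals in $(0,1]$ and $\OPT$ uses bins of capacity 1.
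\begin{itemize}
\item $v^{\mathrm{buf}}_b$: the algorithm may hold up to $b$ unpacked items in a buffer, which it empties when the input ends.
\item $v^{\mathrm{del}}_d$: the input comes in at most $d$ deliveries. Each is an arbitrary set of items, seen as a whole and packed before anything is known about the next. This is the batched bin packing problem of \cite{GJY}.
\item $v^{\mathrm{aug}}_\eta$: the bins of the algorithm have capacity $1+\eta$, as in \cite{EvS}.
\end{itemize}

\begin{theorem}\label{thm:models}
For every $q\ge256$:
\begin{align*}
v^*&\le v^{\mathrm{buf}}_b\le v^*+\varepsilon_q &&\text{if } b\ge q^8,\\
v^*-\varepsilon_q&\le v^{\mathrm{del}}_d\le v^* &&\text{if } d\ge q^3,\\
v^*-\varepsilon_q&\le v^{\mathrm{aug}}_\eta\le v^* &&\text{if } 0<\eta<1/g_q.
\end{align*}
In particular, these ratios tend to $v^*$ as $b\to\infty$, $d\to\infty$ and $\eta\to0^+$. The same bounds hold for randomized algorithms against an oblivious adversary.
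\end{theorem}

\begin{proof}
\textit{Lower bounds.} We use the proof of Theorem~\ref{thm:lower}, which covers randomized algorithms. With a constant buffer, it gives the lower bound $\ell_{q',g'}$ for all $q'$ and $g'$, and hence the lower bound $v^*$. The game with parameters $q$ and $g_q$ needs only $q^3$ deliveries, and on its grid an extra capacity $\eta<1/g_q$ creates no new pattern. So $\ell_{q,g_q}\ge v^*-\varepsilon_q$ is a lower bound in the other two models.

\textit{Buffer.} We modify the procedure of Lemma~\ref{lem:batches}. Containers are formed as before and immediately take slots of size $1/q$. The items that are not tiny go into the buffer. Whenever it holds $q^8$ items, sort them and cut them into consecutive groups of $q^5$. For each group, order one batch of its largest size and put the group in these slots.

For any $\theta$, at most one group of each full buffer contains both an item of size at most $\theta$ and an item larger than $\theta$. So at most $q^5|I'|/q^8\le\OPT(I')/q$ items are rounded across $\theta$. Fewer than $q^5$ slots remain free. The domination principle and (\ref{eq:containers}) give (\ref{eq:batches}) with 1 in place of $L(I)$. Pack the batches as in $A_{q,g_q}$, and give one new bin to each item left in the buffer at the end. By (\ref{eq:total}), the ratio is at most $\ell_{q,g_q}+\varepsilon_q\le v^*+\varepsilon_q$.

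\textit{Deliveries.} For any $q'\ge256$, simulate the buffer algorithm with parameter $q'$, emptying its buffer into new bins at the end of every delivery. This uses at most $d\,q'^8$ extra bins, a constant. The ratio is at most $v^*+\varepsilon_{q'}$, and $q'$ is arbitrary.

\textit{Larger bins.} For any $q'\ge256$, let $h$ be a multiple of $q'^2$ with $h\ge q'^2/\eta$. Round each size that is at least $q'^{-2}$ \textit{down} to a multiple of $1/h$, and run $A_{q',g_{q'}}$ on the result. The optimum does not increase, and $L\le1+\lceil\log_2h\rceil$. A bin holds at most $q'^2$ rounded items, so its true load is at most $1+q'^2/h\le1+\eta$. Again the ratio is at most $v^*+\varepsilon_{q'}$ for every $q'$.
\end{proof}

\textbf{Remark:} these theorems do not improve the numbers in Table~\ref{tab:bounds}. The number of batches, the buffer and the factor of $L(I)$ are polynomial in $1/\varepsilon$. The granularity $g_q$, however, is doubly exponential, and the linear program is far too large to solve in practice.

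\section{Conclusion}

For online bin packing with finite precision, linear programs over batches of identical items are a complete method. Every number below $v^*$ can be certified as a lower bound by one of them, and every number above $v^*$ is achieved on all grids by an algorithm built from one of them. The size of the program needed for a given accuracy is known in advance.

The main question left open is whether $v_{\mathbb R}$ is computable too, and whether it exceeds $v^*$. Our results limit how it could do so: a family of inputs forcing a ratio above $v^*$ must use a number of bits of precision at least linear in the optimum, and a large enough constant buffer defeats it. It would also be useful to know whether much coarser grids suffice, since this would bring the method closer to actual computation.

\end{document}
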